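\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage[hmargin=0.12\paperwidth,vmargin=0.16\paperwidth]{geometry}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\usepackage[hidelinks]{hyperref}

\newcommand{\one}{\mathbf{I}}
\newcommand{\p}{\partial}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gU}{U}
\DeclareMathOperator{\GT}{GT}

\title{\bfseries\Large A short derivation of the finite-time Lyapunov spectrum\\ for isotropic Brownian motions over complex fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We give a short proof of the formula of Ipsen and Schomerus for the joint density of the finite-time Lyapunov exponents of an isotropic Brownian motion over complex fields, started at the identity. The proof covers every dimension, drift and positive time, and every elliptic noise with non-vanishing Hermitian part. It\^o's formula shows that the logarithms of the leading principal minors of the strain matrix are Gaussian. One change of variables then shows that, after an explicit reweighting, the logarithm of the strain matrix has independent Gaussian diagonal entries. By isotropy it is a shifted GUE matrix. The proof needs no evolution equation for the eigenvalues, no Harish-Chandra--Itzykson--Zuber formula and no inversion of a spherical transform.
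\end{abstract}

\section{Introduction}
\label{sec:intro}

Matrix-valued diffusions have been part of random matrix theory since the work of Dyson~\cite{Dyson}. With additive noise the matrix is Gaussian at each time, so its spectral statistics can be found without following the eigenvalues. Multiplicative noise, which occurs in random flows~\cite{LeJan,Newman} and disordered wires~\cite{BR,MBF}, offers no such immediate shortcut. Ipsen and Schomerus~\cite{IS} proposed a model with multiplicative noise as a time-dependent version of May's stability analysis~\cite{May}, and solved it over complex fields. In this paper we reduce their solution directly to the Gaussian case.

Let us first recall the model. Fix $N\geq1$, a relaxation rate $\mu\in\R$, a noise strength $\sigma>0$ and an ellipticity parameter $\tau\in(-1,1]$. Let $B(t)$ be a centred Brownian motion on complex $N\times N$ matrices, with $B(0)=0$ and
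\begin{equation}\label{noise}
dB_{ij}^*\,dB_{k\ell}=\delta_{ik}\delta_{j\ell}\,dt,\qquad
dB_{ij}\,dB_{k\ell}=\tau\,\delta_{i\ell}\delta_{jk}\,dt.
\end{equation}
The evolution matrix solves the Stratonovich equation $d\Pi=(-\mu\,dt+\sigma\,dB)\circ\Pi$, whose It\^o form is
\begin{equation}\label{sde}
d\Pi=\big(\sigma\,dB+(\tfrac12\sigma^2\tau N-\mu)\,dt\big)\Pi,\qquad \Pi(0)=\one .
\end{equation}
It is invertible, since $\det\Pi(t)=\exp[\sigma\tr B(t)-N\mu t]$. We define the strain matrix and its logarithm by
\[
S(t)=\Pi^\dagger(t)\Pi(t),\qquad \Lambda(t)=\tfrac12\log S(t).
\]
The eigenvalues $\lambda_1,\ldots,\lambda_N$ of $\Lambda(t)$, divided by $t$, are the finite-time Lyapunov exponents. We call a random matrix \emph{isotropic} if its law is invariant under conjugation by every fixed unitary matrix. The process $B$ is isotropic, so by uniqueness for~\eqref{sde} the same holds for $\Pi(t)$ and $\Lambda(t)$.

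With the abbreviations
\[
\kappa=\frac{(1+\tau)\sigma^2}{2}>0,\qquad \tilde\mu_j=\kappa(2j-1-N)-\mu,
\]
the main result of~\cite{IS} reads as follows. \emph{For every $t>0$, the unordered eigenvalues of $\Lambda(t)$ have the joint probability density}
\begin{equation}\label{jpdf}
\rho_t(\lambda_1,\ldots,\lambda_N)=\bigg(\prod_{k=1}^N\frac1{k!}\bigg)
\det_{1\leq i,j\leq N}\bigg[\Big(\frac{\lambda_i}{2\kappa t}\Big)^{j-1}\bigg]
\det_{1\leq i,j\leq N}\bigg[\frac{e^{-(\lambda_i-\tilde\mu_jt)^2/2\kappa t}}{\sqrt{2\pi\kappa t}}\bigg].
\end{equation}

The derivations known to us are of two kinds. The first kind follows the eigenvalues in time. In~\cite{IS}, building on~\cite{BR,MBF}, perturbation theory gives a Fokker--Planck equation, which is transformed into a Calogero--Sutherland problem and solved by a Slater determinant. The probabilistic version describes the eigenvalues as Brownian motions with drift conditioned not to collide~\cite{JO,Biane}, and this is the description quoted in recent work such as~\cite{Ahn,Rahman}. The drift is singular at coinciding eigenvalues, and all eigenvalues coincide at $t=0$. A complete proof along these lines must therefore deal with collisions, uniqueness and a confluent limit.

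The second kind uses harmonic analysis. Formula~\eqref{jpdf} is a form of Gangolli's heat kernel for a complex symmetric space~\cite{Gangolli}. One evaluates the spherical functions, here through the Gelfand--Naimark integral~\cite{GN}, and inverts the spherical transform; see~\cite{KK,KZ} for this method in random matrix theory. One can also transport the Euclidean heat kernel to the symmetric space~\cite{Maher}, once the relation between the two Laplacians or convolutions has been established.

Our proof is closest to the second kind, but it omits both the evaluation and the inversion. We compare two unitary averages without computing either, and read the comparison as a change of measure under which $\Lambda(t)$ is Gaussian. Coinciding eigenvalues cause no difficulty, because the change of measure is continuous and positive. Apart from textbook probability (It\^o's formula, L\'evy's characterisation and uniqueness of characteristic functions), the only result quoted in the proof of~\eqref{jpdf} is the eigenvalue density of the Gaussian Unitary Ensemble (GUE).

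The individual ingredients are known. The use of principal minors goes back to Newman~\cite{Newman}, and their exact Gaussian law is the classical description of Brownian motion in Iwasawa coordinates; see~\cite{Taylor} and~\cite[Proposition~2.3]{Biane}. The uniform law of the eigenvalues of nested submatrices is due to Gelfand and Naimark~\cite{GN} and Baryshnikov~\cite{Baryshnikov}. Taking logarithms of these eigenvalues is an idea of Flaschka and Ratiu, developed in~\cite{AM}. The closest earlier calculation is that of Gorin and Sun~\cite[Appendix~B]{GS}, who use this change of variables to relate Bessel generating functions to the Cholesky decomposition; our identity~\eqref{transfer} is a form of their relation. The weight in this identity is the one by which Klyachko~\cite{Klyachko} compares matrix products with matrix sums. Finally, it is well known that the diagonal determines the law of an isotropic Hermitian matrix (see the discussion in~\cite[\S1.5]{GS}). Our contribution is the observation that these facts give~\eqref{jpdf} with no further analysis. We include proofs of those we use.

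The paper is organised as follows. In section~\ref{sec:minors} we find the law of the principal minors. In section~\ref{sec:solve} we deduce~\eqref{jpdf}, and then remark on external sources and other initial conditions. The last section contains conclusions and open problems. The appendix proves the uniform law for nested submatrices.

\section{Gaussian statistics for the principal minors}
\label{sec:minors}

For an $N\times N$ matrix $A$, let $A^{(k)}$ denote its upper left $k\times k$ corner. For positive definite $S$ we define a vector $R(S)\in\R^N$ by
\begin{equation}\label{R}
R_k(S)=\tfrac12\log\det S^{(k)}-\tfrac12\log\det S^{(k-1)},\qquad \det S^{(0)}:=1.
\end{equation}
The aim of this section is to find the law of $R(S(t))$.

By~\eqref{noise}, the Hermitian Brownian motion $W=\sigma(B+B^\dagger)/2$ satisfies $dW_{ij}\,dW_{k\ell}=\kappa\,\delta_{i\ell}\delta_{jk}\,dt$. Thus $W(t)$ is a GUE matrix with entries of variance $\kappa t$, and for any matrices $A$ and $C$,
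\begin{equation}\label{rules}
\tr(A\,dW)\tr(C\,dW)=\kappa\tr(AC)\,dt,\qquad
\tr(A\,dW A\,dW)=\kappa(\tr A)^2\,dt.
\end{equation}
Since $dB^\dagger dB=N\one\,dt$, the product rule applied to~\eqref{sde} gives
\[
dS=2\,\Pi^\dagger\big(dW+(\kappa N-\mu)\,dt\big)\Pi .
\]
Let $V$ consist of the first $k$ columns of $\Pi$. Then $S^{(k)}=V^\dagger V$, and $P_k=V(V^\dagger V)^{-1}V^\dagger$ is the orthogonal projection onto the span of these columns. It\^o's formula for the logarithm of a determinant reads $d\log\det M=\tr(M^{-1}dM)-\frac12\tr(M^{-1}dM\,M^{-1}dM)$. With $M=S^{(k)}$ and $\tr P_k=k$, it yields
\begin{align*}
\tfrac12\,d\log\det S^{(k)}&=\tr(P_k\,dW)+k(\kappa N-\mu)\,dt-\tr(P_k\,dW P_k\,dW)\\
&=\tr(P_k\,dW)+\big(\kappa k(N-k)-\mu k\big)\,dt .
\end{align*}
Taking differences, with $P_0=0$, we obtain
\begin{equation}\label{dR}
dR_k=\tr\big((P_k-P_{k-1})\,dW\big)+(\kappa\eta_k-\mu)\,dt,\qquad \eta_k:=N+1-2k.
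\end{equation}

The matrices $P_k-P_{k-1}$ are mutually orthogonal projections of rank one, so~\eqref{rules} gives $dR_k\,dR_\ell=\kappa\,\delta_{k\ell}\,dt$. By L\'evy's characterisation, the $R_k(S(t))$ are independent Brownian motions, started at zero, with variance $\kappa t$ and drifts $\kappa\eta_k-\mu$. In particular, since $\sum_k\eta_k=0$, for every $q\in\R^N$ we have
\begin{equation}\label{gauss}
\E\,e^{(iq-\eta)\cdot R(S(t))}=e^{-\gamma t}\exp\Big[-i\mu t\sum_kq_k-\frac{\kappa t}2|q|^2\Big],\qquad
\gamma:=\frac\kappa2|\eta|^2=\frac{\kappa N(N^2-1)}6 .
\end{equation}
Apart from isotropy, this is all that we need from the dynamics.

\section{From the principal minors to the joint density}
\label{sec:solve}

In this section we compare $R(e^{2H})$ with the diagonal $D(H)=(H_{11},\ldots,H_{NN})$ of an isotropic Hermitian matrix $H$. We write
\[
\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i),\qquad
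J(\lambda)=\prod_{i<j}\frac{\sinh(\lambda_j-\lambda_i)}{\lambda_j-\lambda_i},
\]
where a factor of $J$ is taken to be $1$ if $\lambda_i=\lambda_j$. The function $J$ is symmetric, continuous and at least $1$. We write $J(H)$ for its value at the eigenvalues of $H$.

The \emph{pattern} of $H$ is the triangular array $x=(x_i^{(k)})_{1\leq i\leq k\leq N}$ whose $k$th row lists the eigenvalues of $H^{(k)}$ in increasing order. For $\lambda_1<\cdots<\lambda_N$, the Gelfand--Tsetlin polytope $\GT(\lambda)\subset\R^{N(N-1)/2}$ consists of the arrays with fixed last row $x^{(N)}=\lambda$ that satisfy $x_i^{(k+1)}\leq x_i^{(k)}\leq x_{i+1}^{(k+1)}$. We need one elementary fact, proved in appendix~\ref{sec:app}. If $U$ is Haar distributed on $\gU(N)$, then
\begin{equation}\label{uniform}
\text{the pattern of }H=U\diag(\lambda)U^\dagger\text{ has the constant density }\frac{c_N}{\Delta(\lambda)}\text{ on }\GT(\lambda),
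\end{equation}
where $c_N$ depends only on $N$.

For an array $x$, let $m_k$ be the sum of its $k$th row, and put $w_k(x)=m_k-m_{k-1}$ with $m_0=0$. Taking traces of the corners shows that $D(H)=w(x)$ when $H$ has pattern $x$. Taking determinants shows that $R(S)=w(y)$ when $S$ has pattern $e^{2y}$, the exponential being applied to each entry.

Now take $H$ as in~\eqref{uniform} and $S=e^{2H}=U\diag(e^{2\lambda})U^\dagger$. By~\eqref{uniform}, the pattern $e^{2y}$ of $S$ has density $c_N/\Delta(e^{2\lambda})$ on $\GT(e^{2\lambda})$. The logarithm preserves the inequalities defining the polytope, so $y$ lies in $\GT(\lambda)$, where it has density
\begin{equation}\label{jacobian}
\frac{c_N}{\Delta(e^{2\lambda})}\prod_{1\leq i\leq k<N}2e^{2y_i^{(k)}}
=\frac{c_N}{\Delta(\lambda)J(\lambda)}\exp\Big[2\sum_{k<N}m_k-(N-1)m_N\Big]
=\frac{c_N}{\Delta(\lambda)}\,\frac{e^{\eta\cdot w(y)}}{J(\lambda)} .
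\end{equation}
Here the $m_k$ are the row sums of $y$. The first equality uses $e^{2b}-e^{2a}=2e^{a+b}\sinh(b-a)$, and the second uses $\eta_k-\eta_{k+1}=2$ and $\eta_N=1-N$. Thus the law of $y$ is that of the pattern of $H$, multiplied by $e^{\eta\cdot w}/J(\lambda)$. It follows that
\begin{equation}\label{transfer}
\E_U\,e^{(z-\eta)\cdot R(e^{2H})}=\frac{1}{J(\lambda)}\,\E_U\,e^{z\cdot D(H)},\qquad z\in\mathbb C^N .
\end{equation}
Both sides are symmetric in $\lambda$, and continuous because $\gU(N)$ is compact. Hence~\eqref{transfer} holds for all $\lambda\in\R^N$.

We return to $\Lambda=\Lambda(t)$. By isotropy, its conditional law given its eigenvalues $\lambda$ is that of $U\diag(\lambda)U^\dagger$. We may therefore set $z=iq$ in~\eqref{transfer} and average over $\lambda$; the averages converge absolutely by~\eqref{gauss} with $q=0$. This gives
\begin{equation}\label{diagonal}
\E\bigg[\frac{e^{iq\cdot D(\Lambda)}}{J(\Lambda)}\bigg]=\E\,e^{(iq-\eta)\cdot R(S(t))}
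=e^{-\gamma t}\,\E\,e^{iq\cdot D(G)},\qquad G:=W(t)-\mu t\one .
\end{equation}
In other words, $\E[e^{i\tr Q\Lambda}/J(\Lambda)]=e^{-\gamma t}\,\E\,e^{i\tr QG}$ for every real diagonal matrix $Q$. Both sides are unchanged by unitary conjugation of $Q$, so the identity holds for every Hermitian $Q$. A finite measure on the real vector space of Hermitian matrices is determined by its characteristic function. We conclude that
\begin{equation}\label{law}
\E f(\Lambda(t))=e^{-\gamma t}\,\E\big[f(G)J(G)\big]
\end{equation}
for every measurable $f\geq0$. This determines the law of the whole matrix $\Lambda(t)$.

It remains to write~\eqref{law} in terms of eigenvalues. Let $g(x)=e^{-x^2/2\kappa t}/\sqrt{2\pi\kappa t}$. The unordered eigenvalues of the shifted GUE matrix $G$ have the density~\cite{Mehta}
\[
\bigg(\prod_{k=1}^N\frac1{k!}\bigg)\frac{\Delta(\lambda)^2}{(\kappa t)^{N(N-1)/2}}\prod_{i=1}^Ng(\lambda_i+\mu t).
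\]
By~\eqref{law}, we must multiply this by $e^{-\gamma t}J(\lambda)$. Vandermonde's formula gives
\begin{equation}\label{vandermonde}
2^{N(N-1)/2}\Delta(\lambda)J(\lambda)=\prod_{i<j}2\sinh(\lambda_j-\lambda_i)=\det_{1\leq i,j\leq N}\big[e^{-\eta_j(\lambda_i+\mu t)}\big],
\end{equation}
and $e^{-\gamma t}=\prod_je^{-\kappa t\eta_j^2/2}$. Hence the eigenvalues of $\Lambda(t)$ have the density
\[
\bigg(\prod_{k=1}^N\frac1{k!}\bigg)\frac{\Delta(\lambda)}{(2\kappa t)^{N(N-1)/2}}
\det_{1\leq i,j\leq N}\Big[g(\lambda_i+\mu t)\,e^{-\eta_j(\lambda_i+\mu t)-\kappa t\eta_j^2/2}\Big].
\]
The middle factor is the first determinant in~\eqref{jpdf}. On completing the square, the entries of the last determinant become $g(\lambda_i+\mu t+\kappa t\eta_j)=g(\lambda_i-\tilde\mu_jt)$. This completes the proof of~\eqref{jpdf}, including its normalisation.\hfill$\square$

\medskip

We add two remarks, neither of which is needed above. The first concerns the external source. Setting $z=\eta$ in~\eqref{transfer} shows that $J(\lambda)=\E_Ue^{\eta\cdot D(H)}$. If $f$ depends only on the eigenvalues, we may therefore replace the weight $e^{-\gamma t}J(G)$ in~\eqref{law} by $e^{\eta\cdot D(G)-\gamma t}$. This weight shifts the Gaussian entry $G_{kk}$ by $\kappa t\eta_k$. After reversing the order of the basis, we see that for each fixed $t$ the spectrum of $\Lambda(t)$ has the same law as that of
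\begin{equation}\label{source}
W(t)+t\diag(\tilde\mu_1,\ldots,\tilde\mu_N).
\end{equation}
This recovers the relation to the GUE with an external source~\cite{IS,JO} without the Harish-Chandra--Itzykson--Zuber formula.

The second remark concerns initial conditions. Let $\Pi(0)$ be any invertible matrix, with singular values $e^{\nu_1},\ldots,e^{\nu_N}$. Multiply it on the right by a Haar unitary matrix independent of $B$. This preserves the singular values of $\Pi(t)$ and makes $\Lambda(t)$ isotropic for all $t\geq0$. Equation~\eqref{dR} is unchanged, and $R(S(t))-R(S(0))$ is independent of $S(0)$. The right-hand side of~\eqref{gauss} thus acquires the factor
\[
\E\,e^{(iq-\eta)\cdot R(S(0))}=\frac1{J(\nu)}\,\E\,e^{iq\cdot D(\Lambda(0))},
\]
where we have used~\eqref{transfer}. The same argument now gives~\eqref{law} with $G=\Lambda(0)+W(t)-\mu t\one$, and with $J(G)/J(\nu)$ in place of $J(G)$. For distinct $\nu_j$, the unordered eigenvalues of this additive model are known to have the density $\Delta(\lambda)\det[g(\lambda_i+\mu t-\nu_j)]/(N!\,\Delta(\nu))$; see~\cite{Johansson}. Quoting this result, we obtain the transition density
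\begin{equation}\label{transition}
\rho_t(\lambda\,|\,\nu)=\frac{e^{-\gamma t}}{N!}\,\frac{h(\lambda)}{h(\nu)}\det_{1\leq i,j\leq N}\big[g(\lambda_i+\mu t-\nu_j)\big],\qquad
h(\lambda):=\prod_{i<j}\sinh(\lambda_j-\lambda_i).
\end{equation}
This is the intermediate formula of~\cite{IS}. (The preprint gives the constant in the exponent as $2\gamma$. Normalisation requires $\gamma$, and the final formula~\eqref{jpdf} is correct as stated there.) By~\eqref{vandermonde} we have $\sum_i\p_i^2h=|\eta|^2h$ and $\sum_i\p_ih=0$, where $\p_i=\p/\p\lambda_i$. Since $g$ solves the heat equation, it follows that for distinct $\lambda_i$ the density~\eqref{transition} satisfies
\[
\frac{\p\rho_t}{\p t}=\frac\kappa2\sum_{i=1}^N\p_i\Big(h^2\,\p_i\frac{\rho_t}{h^2}\Big)+\mu\sum_{i=1}^N\p_i\rho_t ,
\]
which is the Fokker--Planck equation of~\cite{IS} over complex fields.

\section{Conclusions and open problems}

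We have derived the joint density of the finite-time Lyapunov exponents over complex fields from It\^o's formula for the principal minors and the Jacobian~\eqref{jacobian}. The argument shows why the model is solvable. The same vector $\eta$ appears as the drift in~\eqref{dR} and as the exponential weight in~\eqref{jacobian}. Removing the weight removes this drift, and what remains is the diagonal of a shifted GUE matrix.

The restriction to complex fields is essential. Over real fields the principal minors can be treated in the same way, but the pattern is no longer uniform. Its density contains differences of eigenvalues, and the change of variables no longer produces a weight depending only on row sums. We make no claim about that case, for which~\cite{IS} gives a Fokker--Planck equation but no solution. It would be interesting to know whether a comparison of patterns still yields useful bounds for the largest exponent over real fields.

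\appendix

\section{Isotropic matrices and uniform patterns}
\label{sec:app}

In this appendix we prove the classical statement~\eqref{uniform}; see~\cite{GN,Baryshnikov}. Let $n\geq2$ and $A=U\diag(a)U^\dagger$, where $a_1<\cdots<a_n$ and $U$ is Haar distributed on $\gU(n)$. Cramer's rule for the last diagonal entry of $(z-A)^{-1}$ gives
\[
\chi(z):=\det\big(z-A^{(n-1)}\big)=\sum_{j=1}^np_j\prod_{i\neq j}(z-a_i),\qquad p_j=|U_{nj}|^2 .
\]
A row of $U$ is distributed as a normalised standard complex Gaussian vector. Hence $p$ is distributed as a vector of independent standard exponential variables divided by their sum, and so is uniform on the simplex.

By Lagrange interpolation, $p\mapsto\chi$ is an affine bijection from the hyperplane $\sum_jp_j=1$ onto the real monic polynomials of degree $n-1$, with inverse $p_j=\chi(a_j)/\prod_{i\neq j}(a_j-a_i)$. All $p_j$ are positive exactly when $\chi(a_j)$ has the sign $(-1)^{n-j}$ for every $j$, that is, when $\chi$ has one root $b_j$ in each interval $(a_j,a_{j+1})$. The coefficients of $\chi$ are therefore uniformly distributed over the set of such polynomials. The map from ordered roots to coefficients has Jacobian $\pm\Delta(b)$, so $b$ has a density proportional to $\Delta(b)$ on the box $\prod_j(a_j,a_{j+1})$. Integrating the Vandermonde determinant over this box row by row, we find
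\[
\int\Delta(b)\,db=\det_{1\leq i,j\leq n-1}\bigg[\frac{a_{i+1}^j-a_i^j}{j}\bigg]=\frac{\Delta(a)}{(n-1)!},
\]
where the last step follows by subtracting consecutive rows in $\Delta(a)=\det[a_i^{j-1}]$. The density of $b$ is thus $(n-1)!\,\Delta(b)/\Delta(a)$.

The corner $A^{(n-1)}$ is itself isotropic. Given $b$, it is therefore distributed as $\diag(b)$ conjugated by a Haar matrix in $\gU(n-1)$, and the argument can be repeated. Starting from $n=N$ and $a=\lambda$, we find that the pattern has the density
\[
\prod_{n=2}^N(n-1)!\,\frac{\Delta(x^{(n-1)})}{\Delta(x^{(n)})}=\frac{1!\,2!\cdots(N-1)!}{\Delta(\lambda)}
\]
on $\GT(\lambda)$. This is~\eqref{uniform}.

\raggedright
\end{document}
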